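# A HYBRID PROXIMAL-TYPE ALGORITHM IN REFLEXIVE BANACH SPACES WITHOUT UNIFORM CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohsaka and Takahashi proved that a hybrid proximal-type algorithm for a maximal monotone operator with a zero converges strongly in every uniformly convex Banach space with a uniformly Gâteaux differentiable norm. We show that uniform convexity can be replaced by reflexivity, strict convexity and the Kadec–Klee property, and that the proximal parameters need only have a positive upper limit. In this setting the Kadec–Klee property is necessary. If the algorithm starts at the origin, smoothness can replace uniform Gâteaux differentiability. For general starting points, Fréchet differentiability cannot replace it, even in a uniformly convex space.

*Mathematics Subject Classification.* 47H05, 47J25, 46B20.

*Key words and phrases.* Generalized nonexpansive retraction, hybrid method, Kadec–Klee property, maximal monotone operator, proximal point algorithm.

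## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space with duality mapping $J$, and let $A\subset E^*\times E$ be maximal monotone. We are concerned with the inclusion
$$0\in Au, \tag{1.1}$$
which covers convex minimization and monotone variational inequalities.

In a Hilbert space, the proximal point algorithm of Martinet [17] and Rockafellar [22] approximates a solution of (1.1) weakly, but not always strongly [10]. Solodov and Svaiter [23] obtained strong convergence by projecting the starting point onto the intersection of two half-spaces, a device that goes back to Haugazeau [11]. Kamimura and Takahashi [13] extended this to uniformly convex and uniformly smooth spaces. Kohsaka and Takahashi [16] then studied the scheme given by $x_1=x\in E$ and
$$
\begin{cases}
y_n=P_{r_n}x_n,\\
H_n=\{z\in E:\langle x_n-y_n,Jz-Jy_n\rangle\le0\},\\
W_n=\{z\in E:\langle x-x_n,Jz-Jx_n\rangle\le0\},\\
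x_{n+1}=R_{H_n\cap W_n}x .
\end{cases}\tag{1.2}
$$
Here $r_n>0$, $P_r=(I+rAJ)^{-1}$, and $R_C$ is the sunny generalized nonexpansive retraction onto $C$. When $A^{-1}0\neq\emptyset$, we write $R=R_{J^{-1}A^{-1}0}$.

**Theorem 1.1** (Kohsaka & Takahashi [16, Theorem 4.1]). *If $E$ is uniformly convex, its norm is uniformly Gâteaux differentiable, $A^{-1}0\ne\emptyset$ and $\liminf_n r_n>0$, then the sequence (1.2) converges strongly to $Rx$.*

Related theorems make similar assumptions. Those for metric projections [2, 18] assume uniform convexity. Those for Bregman distances [3, 6, 9, 19] impose conditions which, for the squared norm, amount to uniform convexity and uniform smoothness. Kimura and Takahashi [14] dispensed with uniformity: they worked in strictly convex reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm. Their theorem, however, concerns the shrinking projection method, which keeps all earlier half-spaces. Its proof depends on having nested sets, and the sets in (1.2) are not nested.

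In this paper we leave the algorithm (1.2) unchanged and prove the following for smooth, strictly convex and reflexive spaces.

- Theorem 1.1 remains true with the Kadec–Klee property in place of uniform convexity and with $\limsup_n r_n>0$ in place of $\liminf_n r_n>0$. For $x=0$, uniform Gâteaux differentiability can also be omitted (Theorem 4.1). As a consequence, the theorem of Kamimura and Takahashi holds in every smooth and uniformly convex space (Corollary 4.3).
- Strong convergence fails for some operator in every such space without the Kadec–Klee property (Theorem 5.1).
- Theorem 1.1 is false with a Fréchet differentiable norm in place of a uniformly Gâteaux differentiable one, even if $A$ is a subdifferential and $r_n\to\infty$ (Theorem 5.4). Thus the assumptions on the space in [14] do not suffice for (1.2).

We do not claim that the condition on $\{r_n\}$ is optimal, or that uniform Gâteaux differentiability is necessary in each individual space.

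The usual proofs first deduce $\|x_n-y_n\|\to0$ from uniform convexity. We instead write the inequality defining $W_n$ as a nonnegative combination of those defining $H_1,\dots,H_{n-1}$, and compare two such combinations by monotonicity (Theorem 3.3). This draws on the aggregation of cuts in bundle methods [15] and on ergodic averaging for monotone operators [5].

## 2. Preliminaries

We write $\langle y,u\rangle$ for the value of $u\in E^*$ at $y\in E$, and $\to$, $\rightharpoonup$ for strong and weak convergence. The space $E$ is *smooth* if $\lim_{t\to0}(\|y+te\|-\|y\|)/t$ exists for all unit vectors $y,e$. The norm is *uniformly Gâteaux differentiable* if this limit is uniform in $y$ for each $e$, and *Fréchet differentiable* if it is uniform in $e$ for each $y$. The space has the *Kadec–Klee property* if $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$. Uniformly convex spaces have this property. For background, see [8, 24].

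From now on, $E$ is smooth, strictly convex and reflexive. The duality mapping $J$ is then the Gâteaux derivative of $\frac12\|\cdot\|^2$, and it is a homogeneous, norm-to-weak continuous bijection of $E$ onto $E^*$. Put
$$U(E)=\{e\in E: y\mapsto\langle e,Jy\rangle\text{ is uniformly continuous on bounded sets}\}.$$
Clearly $0\in U(E)$. It is well known that $U(E)=E$ exactly when the norm is uniformly Gâteaux differentiable.

We use Alber's functional [1], normalized as
$$V(y,u)=\tfrac12\|y\|^2-\langle y,u\rangle+\tfrac12\|u\|^2\qquad(y\in E,\ u\in E^*).$$
It is convex and continuous in each variable, vanishes exactly when $u=Jy$, and satisfies
$$V(y,u)\ge\tfrac12(\|y\|-\|u\|)^2. \tag{2.1}$$

A retraction $Q$ of $E$ onto $C$ is *sunny* if $Q(Qy+t(y-Qy))=Qy$ for $y\in E$ and $t\ge0$. It is *generalized nonexpansive* if $V(Qy,Jz)\le V(y,Jz)$ for $y\in E$ and $z\in C$.

**Lemma 2.1** ([12], [16, Theorem 3.3 and Proposition 3.4]). *Let $C\subset E$ be such that $JC$ is nonempty, closed and convex. Then there is a unique sunny generalized nonexpansive retraction $R_C$ of $E$ onto $C$. It equals $J^{-1}\Pi_{JC}J$, where $\Pi_{JC}$ is the generalized projection in $E^*$. For $x\in E$ and $z\in C$, the following are equivalent:*

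(a) $z=R_Cx$;

(b) $\langle x-z,u-Jz\rangle\le0$ *for all* $u\in JC$;

(c) $Jz$ *minimizes $V(x,\cdot)$ on $JC$.*

If $A\subset E^*\times E$ is maximal monotone, then $A^{-1}0$ is closed and convex. Moreover, $P_r$ is single-valued and everywhere defined, and $y=P_rz$ if and only if $(z-y)/r\in AJy$; see [12, 21].

**Lemma 2.2.** *Let $z,z_n\in E$ and $u_n\in E^*$.*

(a) *$V(z_n,Jz)\to0$ if and only if $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$.*

(b) *If $V(z,u_n)\to0$, then $u_n\rightharpoonup Jz$.*

(c) *If $\{z_n\}$ is bounded, $V(z_n,u_n)\to0$ and $e\in U(E)$, then $\langle e,u_n-Jz_n\rangle\to0$.*

*Proof.* If $V(z_n,Jz)\to0$, then $\|z_n\|\to\|z\|$ by (2.1). By weak lower semicontinuity, every weak cluster point $y$ satisfies $V(y,Jz)=0$, so $y=z$. The converse in (a) is clear, and (b) is proved in the same way.

For (c), convexity of $\frac12\|\cdot\|^2$ gives, for $t\in\mathbb R$,
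$$0\le V(z_n+te,u_n)\le V(z_n,u_n)+t\langle e,J(z_n+te)-u_n\rangle .$$
Hence
$$t\langle e,u_n-Jz_n\rangle\le V(z_n,u_n)+t\langle e,J(z_n+te)-Jz_n\rangle .$$
Divide by $|t|$, take the upper limit in $n$, and let $t\to0$ from each side. □

## 3. Results on the half-spaces

Let $A\subset E^*\times E$ be maximal monotone, possibly without zeros, and let $x\in E$ and $\{r_n\}\subset(0,\infty)$. For the scheme (1.2), put
$$u_n=Jx_n,\qquad v_n=Jy_n,\qquad a_n=(x_n-y_n)/r_n\in Av_n,$$
and define functions on $E^*$ by
$$g(u)=V(x,u),\qquad h_n(u)=\langle a_n,u-v_n\rangle,\qquad w_n(u)=\langle x-x_n,u-u_n\rangle .$$
Then $JH_n=\{h_n\le0\}$, $JW_n=\{w_n\le0\}$ and $w_1=0$. Monotonicity gives
$$h_j(v_k)+h_k(v_j)=-\langle a_j-a_k,v_j-v_k\rangle\le0. \tag{3.1}$$
Expanding $V$, we also obtain
$$w_n(u)=g(u_n)-g(u)+V(x_n,u), \tag{3.2}$$
$$r_nh_n(u)=V(y_n,u)-V(x_n,u)+V(x_n,v_n). \tag{3.3}$$

**Lemma 3.1.** *The sequence (1.2) is well defined, and the following hold.*

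(a) *There are $\alpha_n,\beta_n\ge0$, with $\beta_1=0$, such that $w_{n+1}=\alpha_nh_n+\beta_nw_n$. Consequently*
$$w_n=\sum_{k<n}\lambda_{k,n}h_k,\qquad\lambda_{k,n}=\alpha_k\beta_{k+1}\cdots\beta_{n-1},$$
*and $w_n\le0$ on $A^{-1}0$.*

(b) $V(x_n,v_n)\le g(u_{n+1})-g(u_n)$.

(c) *If $\alpha_n=0$, then $x_k=x_n$ for all $k\ge n$.*

*Proof.* Suppose that $x_1,\dots,x_n$ are defined and that $w_n$ is a nonnegative combination of $h_1,\dots,h_{n-1}$. We first show that $H_n\cap W_n\neq\emptyset$, which is a case of the Debrunner–Flor lemma [7]. By (3.1), the matrix $M=(h_j(v_k))_{j,k\le n}$ satisfies $p^{T}Mp\le0$ for every probability vector $p$. The minimax theorem gives a probability vector $q$ with $Mq\le0$. So $h_1,\dots,h_n$, and hence $w_n$, are nonpositive at $\sum_kq_kv_k$. Thus $x_{n+1}$ is defined.

By Lemma 2.1, $w_{n+1}\le0$ on $\{h_n\le0,\ w_n\le0\}$, with equality at $u_{n+1}$. By Farkas' lemma, the linear part of $w_{n+1}$ is a nonnegative combination of the linear parts of those of $h_n,w_n$ that vanish at $u_{n+1}$. Evaluation at $u_{n+1}$ shows that the constant terms agree too. This gives the recursion, and we may take $\beta_1=0$ since $w_1=0$. Each $h_k$ is nonpositive on $A^{-1}0$ by monotonicity, so (a) follows.

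Taking $u=u_{n+1}$ in (3.3) and (3.2), we get
$$V(x_n,v_n)\le V(x_n,u_{n+1})\le g(u_{n+1})-g(u_n),$$
which is (b).

If $\alpha_n=0$, then $w_{n+1}(u_n)=0$, so $g(u_{n+1})\le g(u_n)$ by (3.2). By (b), $x_n=y_n$. Hence $P_rx_n=x_n$ for all $r>0$, $H_n=E$, and $x_{n+1}=R_{W_n}x=x_n$. Induction gives (c). □

By (b), the limit $m=\lim_ng(u_n)$ exists in $[0,\infty]$.

**Lemma 3.2.** *Suppose that $x\in U(E)$ and $m<\infty$. Then $\{x_n\}$ and $\{y_n\}$ are bounded, and*
$$V(x_n,v_n)\to0,\qquad\|x_n\|-\|y_n\|\to0,\qquad\langle x_n-y_n,v_n\rangle\to0,$$
$$g(v_n)\to m,\qquad w_n(v_n)\to0 .$$

*Proof.* Boundedness and the first two limits follow from (2.1) and Lemma 3.1(b). The third follows from
$$\langle x_n-y_n,v_n\rangle=\tfrac12(\|x_n\|^2-\|y_n\|^2)-V(x_n,v_n).$$
By Lemma 2.2(c),
$$g(v_n)-g(u_n)=\langle x,u_n-v_n\rangle+\tfrac12(\|y_n\|^2-\|x_n\|^2)\to0 .$$
The last limit now follows from (3.2). □

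The next theorem takes over the role of uniform convexity.

**Theorem 3.3.** *Suppose that $x\in U(E)$ and $m<\infty$. Let $L\subset\mathbb N$ be an infinite set with $\inf_{n\in L}r_n>0$. If $x_n\rightharpoonup z$ along $L$, then $\|x_n\|\to\|z\|$ along $L$.*

*Proof.* Suppose not. After shrinking $L$, we have $1\notin L$ and $\|x_n\|^2\to\|z\|^2+2c$ along $L$ for some $c>0$. By Lemma 3.1(c), every $\alpha_n$ is positive. By (3.2), $w_n$ converges pointwise along $L$ to
$$w(u)=m-g(u)+V(z,u)+c\ \ge\ m-g(u)+c. \tag{3.4}$$
The terms in $\|u\|^2$ cancel, so $w$ is affine and weakly continuous.

We first record a consequence, which remains valid when $L$ is shrunk further.

$(*)$ *If $\{p_n\}_{n\in L}$ is bounded in $E^*$ and $\limsup g(p_n)\le m$, then there are $n,l\in L$ with $w_n(p_l)>0$ and $w_l(p_n)>0$.*

Indeed, pass to a subsequence with $p_n\rightharpoonup p$. Then $g(p)\le m$, so $w(p)\ge c$. Fix $n$ so large that $w_n(p)>0$ and $w(p_n)>0$. Every sufficiently large $l$ in the subsequence has the required property.

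Put $T_n=\sum_{k<n}\lambda_{k,n}$, which is positive for $n\ge2$. We derive a contradiction in each of three cases.

*Case 1: $\lambda_{k,n}/T_n\to0$ as $n\to\infty$, for every $k$.* Let $p_n=T_n^{-1}\sum_{k<n}\lambda_{k,n}v_k$. Since $g$ is convex and $g(v_k)\to m$, we have $\limsup g(p_n)\le m$. By (3.1),
$$T_lw_n(p_l)+T_nw_l(p_n)=\sum_{j<n}\sum_{k<l}\lambda_{j,n}\lambda_{k,l}\bigl(h_j(v_k)+h_k(v_j)\bigr)\le0 .$$
This contradicts $(*)$.

Suppose now that Case 1 does not occur. Then only finitely many $\beta_n$ vanish. Let $N$ be the last index with $\beta_N=0$, and put
$$B_n=\beta_{N+1}\cdots\beta_{n-1}\quad(n>N),\qquad\theta_k=\alpha_k/B_{k+1}>0\quad(k\ge N).$$
For $n>N$ we have $\lambda_{k,n}=0$ if $k<N$, and $\lambda_{k,n}=B_n\theta_k$ if $N\le k<n$. Thus
$$w_n=B_nS_n,\qquad\text{where }S_n=\sum_{k=N}^{n-1}\theta_kh_k .$$
The series $\sum\theta_k$ converges, since otherwise Case 1 would occur. Put $\Theta_n=\sum_{k\ge n}\theta_k$. Shrinking $L$, we may assume that $\min L>N$ and that $B_n\to B\in[0,\infty]$ along $L$.

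*Case 2: $B<\infty$.* The sequence $\{a_j\}_{j\in L}$ is bounded. So by (3.1) there is $K>0$ with $h_k(v_j)\le-h_j(v_k)\le K$ for all $j\in L$ and $k\in\mathbb N$. For $j<n$ in $L$, it follows that
$$w_n(v_j)\le\frac{B_n}{B_j}w_j(v_j)+KB_n\Theta_j .$$
Letting $n\to\infty$ in $L$ gives
$$w(v_j)\le\frac B{B_j}w_j(v_j)+KB\Theta_j .$$
The ratios $B/B_j$ are bounded on $L$, also when $B=0$. Hence the right side tends to $0$ along $L$ by Lemma 3.2. But (3.4) gives $\liminf_jw(v_j)\ge c$, a contradiction.

*Case 3: $B=\infty$.* Since $\sup_{i,k}|w_i(v_k)|<\infty$, we have
$$\sup_k|S_i(v_k)|\to0\qquad(i\to\infty,\ i\in L). \tag{3.5}$$
Therefore, along $L$,
$$\sum_{j,k=N}^{i-1}\theta_j\theta_k\bigl(h_j(v_k)+h_k(v_j)\bigr)=2\sum_{k=N}^{i-1}\theta_kS_i(v_k)\to0 .$$
Every summand on the left is nonpositive, so $h_j(v_k)+h_k(v_j)=0$ for all $j,k\ge N$.

Fix $n,l\in L$. Multiply these equalities by $\theta_j\theta_k$ and sum over $n\le j<i$ and $l\le k<i$. This gives
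$$\sum_{k=l}^{i-1}\theta_k(S_i-S_n)(v_k)+\sum_{j=n}^{i-1}\theta_j(S_i-S_l)(v_j)=0 .$$
Put $p_n=\Theta_n^{-1}\sum_{k\ge n}\theta_kv_k$. Letting $i\to\infty$ in $L$ and using (3.5), we obtain
$$\Theta_lS_n(p_l)+\Theta_nS_l(p_n)=0 .$$
So $w_n(p_l)$ and $w_l(p_n)$ are never both positive. Since $g(p_n)\le\sup_{k\ge n}g(v_k)\to m$, this contradicts $(*)$. □

## 4. Convergence theorem

**Theorem 4.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space, and let $A\subset E^*\times E$ be maximal monotone. Let $x\in E$, and let $\{r_n\}\subset(0,\infty)$ satisfy $\limsup_nr_n>0$. Assume at least one of the following:*

(i) *the norm of $E$ is uniformly Gâteaux differentiable;*

(ii) *$E$ has the Kadec–Klee property and $x\in U(E)$, for instance $x=0$.*

*Then the sequence (1.2) is well defined and has the following properties.*

(a) *If $A^{-1}0\ne\emptyset$, then $x_n\rightharpoonup Rx$, $\|x_n\|\to\|Rx\|$ and $Jx_n\rightharpoonup JRx$. If in addition $E$ has the Kadec–Klee property, then $\{x_n\}$ converges strongly to $Rx$.*

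(b) *If $A^{-1}0=\emptyset$, then $\|x_n\|\to\infty$.*

*Proof.* The sequence is well defined by Lemma 3.1. That lemma and (3.2) also give
$$0\le V(x_n,p)\le g(p)-g(u_n)\qquad(p\in A^{-1}0). \tag{4.1}$$
If $m=\infty$, then $A^{-1}0=\emptyset$ by (4.1), and $\|x_n\|\to\infty$ because $g(u_n)\le\frac12(\|x\|+\|x_n\|)^2$. So it suffices to assume $m<\infty$ and to prove that $A$ has a zero and that the conclusions of (a) hold.

By Lemma 3.2, we can choose an infinite set $L$ along which
$$r_n\to r\in(0,\infty],\qquad x_n\rightharpoonup z,\qquad a_n\rightharpoonup a .$$
In the next two steps, limits are taken along $L$. Theorem 3.3 and Lemmas 2.2 and 3.2 give
$$V(x_n,Jz)\to0,\qquad\|y_n\|\to\|z\|,\qquad\langle a_n,v_n\rangle\to0. \tag{4.2}$$

We first show that $v_n\rightharpoonup Jz$. Under (i), Lemma 2.2(c) gives both $Jz-u_n\rightharpoonup0$ and $v_n-u_n\rightharpoonup0$. Under (ii), we have $x_n\to z$. Then $V(x_n,v_n)\to0$ implies $V(z,v_n)\to0$, and Lemma 2.2(b) applies.

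We next show that $0\in AJz$. If $r=\infty$, then $a=0$. Suppose that $r<\infty$. In the inequality $\langle a_n-a_l,v_n-v_l\rangle\ge0$, let $l\to\infty$ and then $n\to\infty$. By (4.2), this gives $\langle a,Jz\rangle\le0$. Hence the weak limit $y=z-ra$ of $\{y_n\}$ satisfies
$$\|y\|\le\|z\|,\qquad\langle y,Jz\rangle\ge\|z\|^2 .$$
Thus $V(y,Jz)\le0$, so $y=z$, and again $a=0$. We now argue as in [4]. For $(u,b)\in A$,
$$0\le\langle a_n-b,v_n-u\rangle\to\langle-b,Jz-u\rangle ,$$
and maximality gives $0\in AJz$.

We finally identify the limit of the whole sequence. Since $v_n\rightharpoonup Jz$ and $\|v_n\|\to\|Jz\|$ along $L$, Lemma 3.2 gives $g(Jz)=m$. By (4.1), $m\le g(p)$ for all $p\in A^{-1}0$. Hence $z=Rx$ by Lemma 2.1. Taking $p=JRx$ in (4.1), we obtain
$$V(x_n,JRx)\le m-g(u_n)\to0$$
as $n\to\infty$ in $\mathbb N$. By Lemma 2.2(a), $x_n\rightharpoonup Rx$ and $\|x_n\|\to\|Rx\|$, so $x_n\to Rx$ if $E$ has the Kadec–Klee property. The relation $Jx_n\rightharpoonup JRx$ follows from Lemma 2.2(c) under (i), and from the norm-to-weak continuity of $J$ under (ii). □

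**Remark 4.2.** Let $E$ be the $\ell^2$-sum of the spaces $(\mathbb R^k,\|\cdot\|_k)$, $k\ge2$. It is smooth, strictly convex and reflexive, and it has the Kadec–Klee property. Since $J$ acts on each summand separately, the closed set $U(E)$ contains all finitely supported vectors, and so $U(E)=E$. Theorem 4.1(a) therefore gives strong convergence from every starting point. On the other hand, $E$ contains $\ell_\infty^k$ with distortion at most $k^{1/k}$, so it has no equivalent uniformly convex norm.

By duality, we can remove uniform smoothness from the theorem of Kamimura and Takahashi [13].

**Corollary 4.3.** *Let $X$ be a smooth and uniformly convex Banach space with duality mapping $J_X$. Let $T\subset X\times X^*$ be maximal monotone with $T^{-1}0\neq\emptyset$, and let $\{r_n\}\subset(0,\infty)$ satisfy $\limsup_nr_n>0$. Define $u_1=u\in X$ and*
$$
\begin{cases}
v_n=(J_X+r_nT)^{-1}J_Xu_n,\\
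C_n=\{p\in X:\langle p-v_n,J_Xu_n-J_Xv_n\rangle\le0\},\\
D_n=\{p\in X:\langle p-u_n,J_Xu-J_Xu_n\rangle\le0\},\\
u_{n+1}=\Pi_{C_n\cap D_n}u .
\end{cases}
$$
*Then $u_n\to\Pi_{T^{-1}0}u$.*

*Proof.* The space $E=X^*$ is reflexive, strictly convex and uniformly smooth, and $J=J_X^{-1}$. By Lemma 2.1, $x_n=J_Xu_n$ is the sequence (1.2) for $A=T$. Theorem 4.1 under (i) gives $u_n\rightharpoonup\Pi_{T^{-1}0}u$ together with convergence of the norms. It remains to use the Kadec–Klee property of $X$. □

## 5. Examples of divergence

We begin with the necessity of the Kadec–Klee property.

**Theorem 5.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space without the Kadec–Klee property. Then there is a maximal monotone $A\subset E^*\times E$ with $A^{-1}0\ne\emptyset$ such that the sequence (1.2) with $x=0$ and $r_n\equiv1$ does not converge strongly.*

*Proof.* There are unit vectors $\zeta,\zeta_i$ with $\zeta_i\rightharpoonup\zeta$ and $\inf_i\|\zeta_i-\zeta\|>0$. Then $\|\zeta+\zeta_i\|\to2$. After discarding finitely many terms, the unit vectors $b_i=(\zeta+\zeta_i)/\|\zeta+\zeta_i\|$ satisfy $b_i\rightharpoonup\zeta$ and $\inf_i\|b_i-\zeta\|>0$.

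We first show that if $z_i=\lambda_i\zeta+\mu_ib_i$ with $\lambda_i\to\lambda\ge0$ and $\mu_i\to\mu>0$, then
$$Jz_i\rightharpoonup(\lambda+\mu)J\zeta,\qquad\langle b_i,Jz_i\rangle\to\lambda+\mu. \tag{5.1}$$
Write $z_i=\lambda_i'\zeta+\mu_i'\zeta_i$, where $\lambda_i'\to\lambda+\mu/2$ and $\mu_i'\to\mu/2$. The triangle inequality and weak lower semicontinuity give $\|z_i\|\to\lambda+\mu$. In the identity
$$\|z_i\|^2=\lambda_i'\langle\zeta,Jz_i\rangle+\mu_i'\langle\zeta_i,Jz_i\rangle,$$
both pairings are at most $\|z_i\|$, so both tend to $\lambda+\mu$. This gives the second limit in (5.1). It also gives $V((\lambda+\mu)\zeta,Jz_i)\to0$, and the first limit follows from Lemma 2.2(b).

We next construct the iterates. Let $s_k=2^{-k}$ and $t_1=0$. We take $c_k=\zeta$ for odd $k$, and shall choose $c_k\in\{b_i\}$ for even $k$. These choices determine
$$x_k=t_kc_k,\quad y_k=x_k+s_kc_{k+1},\quad v_k=Jy_k,\quad a_k=-s_kc_{k+1},\quad t_{k+1}=\langle c_{k+1},v_k\rangle .$$
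Put $K_n=[0,s_n]\times[t_n+s_n/2,\,2]$. We arrange that, for every odd $n$ and all $j,k<n$,

1. $t_{k+1}>t_k$ and $\langle c_k,Jx_{k+1}\rangle>t_k$;
2. $\langle a_j-a_k,v_j-v_k\rangle\ge0$;
3. $\langle a_k+s\zeta,v_k-\tau J\zeta\rangle>0$ for all $(s,\tau)\in K_n$.

These conditions are empty for $n=1$. Suppose that they hold for an odd $n$. Put $\tau_n=t_n+s_n$ and $\tau_{n+1}=\tau_n+s_{n+1}$. Since $t_{k+1}\le\|y_k\|\le t_k+s_k$ for $k<n$, we have $\tau_{n+1}\le1$.

Try $c_{n+1}=b_i$ and let $i\to\infty$. Applying (5.1) successively to $y_n$, $x_{n+1}$ and $y_{n+1}$, we find that for $j,k\in\{n,n+1\}$,
$$a_k\rightharpoonup-s_k\zeta,\qquad v_k\rightharpoonup\tau_kJ\zeta,\qquad\langle a_j,v_k\rangle\to-s_j\tau_k,$$
$$t_{k+1}\to\tau_k,\qquad\langle c_k,Jx_{k+1}\rangle\to\tau_k .$$
So condition 1 holds for the new indices when $i$ is large.

For $k<n$ and $j\in\{n,n+1\}$, the pairing in condition 2 tends to $\langle a_k+s_j\zeta,v_k-\tau_jJ\zeta\rangle$. This is positive because $(s_j,\tau_j)\in K_n$. For the pair $n,n+1$, the pairing tends to $s_{n+1}^2>0$.

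For condition 3, let $K'=[0,s_{n+2}]\times[\tau_{n+1}+s_{n+2}/4,\,2]$. Then $K_{n+2}\subset K'\subset K_n$ for large $i$, which takes care of $k<n$. For $k\in\{n,n+1\}$, the pairing tends uniformly on $K'$ to $(s_k-s)(\tau-\tau_k)\ge s_{n+2}^2/4$. A sufficiently large $i$ therefore completes the induction.

By conditions 2 and 3, the set $\{(v_k,a_k):k\in\mathbb N\}\cup\{(2J\zeta,0)\}$ is monotone. Let $A$ be a maximal monotone extension. Then $A^{-1}0\ne\emptyset$ and $y_n=P_1x_n$. For $x=0$ we have
$$JH_n=\{u:\langle c_{n+1},u\rangle\ge t_{n+1}\},\qquad JW_n=\{u:t_n\langle c_n,u\rangle\ge t_n^2\}.$$
By condition 1, $Jx_{n+1}$ lies in both sets. Also $\langle-x_{n+1},u-Jx_{n+1}\rangle\le0$ on $JH_n$. Lemma 2.1 shows that $\{x_n\}$ is the sequence (1.2). It does not converge strongly, because $\|x_n\|\ge t_2>0$ for $n\ge2$ while $x_n/\|x_n\|=c_n$ does not converge strongly. □

Theorems 4.1 and 5.1 together give a characterization.

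**Corollary 5.2.** *For a smooth, strictly convex and reflexive Banach space $E$, the following are equivalent:*

(a) *$E$ has the Kadec–Klee property;*

(b) *the sequence (1.2) with $x=0$ converges strongly whenever $A$ is maximal monotone, $A^{-1}0\ne\emptyset$ and $\limsup_nr_n>0$.*

*If the norm is uniformly Gâteaux differentiable, they are also equivalent to the assertion in (b) for every $x\in E$.*

Our second example requires a norm whose duality mapping is partly prescribed. We construct it from a locally finite sum, a standard device in renorming theory [8]. Below, $Y$ is a Hilbert space with inner product $(\cdot\,|\,\cdot)$. The Hilbert norms of $Y$ and $\mathbb R\times Y$ are written $|\cdot|$, and $\mathbb R\times Y$ is identified with its dual as a vector space.

**Lemma 5.3.** *Let $\{z_i\}$ and $\{s_i\}$ be bounded sequences in $Y$, with the $z_i$ distinct, and let $c_i\in\mathbb R$. Suppose that $\liminf_i|z_i-z_j|\ge1/4$ for every $j$, and that*
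$$c_j-c_i-(s_i\,|\,z_j-z_i)\ge\tfrac14|z_j-z_i|^2\qquad(i,j\in\mathbb N). \tag{5.2}$$
*Then $\mathbb R\times Y$ has an equivalent uniformly convex and Fréchet differentiable norm for which the $Y$-component of $J(1,z_i)$ is $s_i$ for every $i$.*

*Proof.* Put $c_i'=c_i-|z_i|^2/8$ and $s_i'=s_i-z_i/4$. These satisfy (5.2) with $1/8$ in place of $1/4$. In particular, $|c_i'-c_j'|\le\sup_k|s_k'|\,|z_i-z_j|$. For a large constant $K$, define
$$G_i=(K+2c_i')^{1/2},\qquad\ell_i(\tau,y)=G_i\tau+\frac{(s_i'\,|\,y-\tau z_i)}{G_i},\qquad b_i=\frac{(1,z_i)}{G_i}.$$
We fix $K$ so large that $G_i\ge1$, $|G_i-G_j|\le|z_i-z_j|/4$ and $\ell_i(1,z_j)\ge0$ for all $i,j$. Then
$$G_i\bigl(G_j-\ell_i(1,z_j)\bigr)=c_j'-c_i'-(s_i'\,|\,z_j-z_i)-\tfrac12(G_j-G_i)^2\ge\tfrac1{16}|z_j-z_i|^2 .$$
So the linear functionals $\ell_i$ are uniformly bounded, and there is $\kappa\in(0,1)$ with
$$\ell_j(b_j)=1,\qquad0\le\ell_i(b_j)\le1-\kappa|z_i-z_j|^2. \tag{5.3}$$

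Let $\delta=\kappa/48$, and let $D$ be the closed convex hull of $\{\pm b_j\}$. By (5.3), the continuous seminorm $b\mapsto\limsup_i|\ell_i(b)|$ is at most $1-3\delta$ on $D$. Hence, for some $\rho>0$, it is at most $1-2\delta$ on $\Omega=\{b:\operatorname{dist}(b,D)<2\rho\}$. Put
$$\delta_i=\min\Bigl\{\delta,\ \kappa\inf_{j\ne i}|z_i-z_j|^2\Bigr\}>0$$
and
$$\Psi(b)=\rho^{-2}\operatorname{dist}(b,D)^2+\sum_i\delta_i^{-2}\max\{|\ell_i(b)|-1+\delta_i,\,0\}^2 .$$
The function $\Psi$, with values in $[0,\infty]$, is convex, even and lower semicontinuous, and $\Psi(0)=0$. On $\Omega$ the sum is locally finite, so $\Psi$ is of class $C^1$ there.

It follows that $\{\Psi\le1\}\subset\Omega$ is the unit ball of an equivalent norm $N$. For $b\ne0$, $N(b)$ is the unique $t>0$ with $\Psi(b/t)=1$. By convexity, $\Psi'(b)b\ge1$ whenever $\Psi(b)=1$. The implicit function theorem shows that $N$ is of class $C^1$ away from $0$ and that $N'(b)$ is a positive multiple of $\Psi'(b/N(b))$.

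By (5.3), $\Psi(b_j)=1$ and $\Psi'(b_j)=2\ell_j/\delta_j$. Hence $N(1,z_j)=G_j$ and $N'(1,z_j)=\ell_j$. Define
$$\|b\|^2=N(b)^2+\tfrac14|b|^2 .$$
This equivalent norm is Fréchet differentiable. It is uniformly convex because
$$2\|b\|^2+2\|b'\|^2-\|b+b'\|^2\ge\tfrac14|b-b'|^2 .$$
Finally, $J(1,z_j)=G_j\ell_j+(1,z_j)/4$ has $Y$-component $s_j'+z_j/4=s_j$. □

**Theorem 5.4.** *For every sequence $\{r_n\}\subset(0,\infty)$, there exist a uniformly convex Banach space $E$, isomorphic to $\ell^2$ and with a Fréchet differentiable norm, a point $x\in E$, and a Lipschitz convex function $f:E^*\to\mathbb R$ with $\min f=0$, such that the sequence (1.2) for $A=\partial f$ has no strongly convergent subsequence and $\inf_{n\ge2}f(Jx_n)>0$.*

*Proof.* We first define the vectors from which the iterates will be built. Let $Y$ have the orthonormal basis $\{e_k\}_{k\ge0}\cup\{e_i'\}_{i\ge0}$. Put
$$d_k=e_0+e_k+e_i'\quad(2^i\le k<2^{i+1}),\qquad\xi_n=\frac{d_1+\dots+d_n}{n}.$$
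The $\xi_n$ are distinct, and
$$(e_0\,|\,\xi_n)=1,\qquad1\le(d_k\,|\,\xi_n)\le3,\qquad1\le|\xi_n|^2\le3,\qquad|\xi_{n+1}-\xi_n|\le\frac2{n+1}.$$
For $2^{i+1}\le n<2^{i+2}$ we have $(e_i'\,|\,\xi_n)=2^i/n>1/4$. Hence
$$\liminf_n|\xi_n-y|\ge\tfrac14\qquad(y\in Y). \tag{5.4}$$

Define
$$\omega_n=\tfrac12(3-|\xi_n|^2)+\tfrac12\sum_{k<n}|\xi_{k+1}-\xi_k|^2\in[0,3],\qquad p_n=\xi_n+\omega_ne_0 .$$
Then $p_1=d_1$ and $1\le(d_k\,|\,p_n)\le6$. Since $\omega_{n+1}-\omega_n=-(\xi_n\,|\,\xi_{n+1}-\xi_n)$, we have
$$(\xi_n\,|\,p_{n+1}-p_n)=0. \tag{5.5}$$
Define also
$$\gamma_n=7+(d_{n+1}\,|\,\xi_n-p_{n+1})\in[2,9],\qquad q_n=\xi_n+7e_0-\gamma_ne_{n+1}.$$
Then
$$(d_{n+1}\,|\,q_n)=(d_{n+1}\,|\,p_{n+1})\le6,\qquad(d_k\,|\,q_n)\ge8\quad(k\ne n+1). \tag{5.6}$$
From (5.5), (5.6) and $d_{n+1}=\xi_n+(n+1)(\xi_{n+1}-\xi_n)$, we get
$$\sigma_n:=(d_{n+1}\,|\,q_n-p_n)=(n+1)|\xi_{n+1}-\xi_n|^2>0 .$$

We next construct the norm. For numbers $\varepsilon_n\in(0,1]$ to be chosen, put $\eta_n=\xi_n+\varepsilon_nd_{n+1}$. Enumerate as $(z_i,s_i,c_i)$ all the triples
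$$\Bigl(\xi_n,\ p_n,\ \tfrac12|\xi_n|^2\Bigr),\qquad\Bigl(\eta_n,\ q_n,\ \tfrac12|\xi_n|^2+\tfrac{\varepsilon_n}2(d_{n+1}\,|\,p_n+q_n)\Bigr).$$
For the two triples with the same $n$, the left side of (5.2) equals $\varepsilon_n\sigma_n/2$ in either order, and the right side equals $3\varepsilon_n^2/4$. So (5.2) holds for them if $\varepsilon_n\le\sigma_n/2$.

Now let $i$ belong to the $n$th pair of triples and $j$ to the $k$th pair, with $k\ne n$. If $\varepsilon_n$ and $\varepsilon_k$ were zero, the left side of (5.2) would be
$$\tfrac12|\xi_k-\xi_n|^2\qquad\text{or}\qquad\tfrac12|\xi_k-\xi_n|^2+\gamma_n(e_{n+1}\,|\,\xi_k).$$
It would then exceed the right side by at least $\frac14|\xi_k-\xi_n|^2$. All the vectors involved are bounded, so the actual difference of the two sides is at least
$$\tfrac14|\xi_k-\xi_n|^2-C(\varepsilon_n+\varepsilon_k)$$
for an absolute constant $C$. It thus suffices that $8C\varepsilon_n\le\inf_{k\ne n}|\xi_k-\xi_n|^2$ for every $n$, and these infima are positive by (5.4).

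Choose $\varepsilon_n\to0$ subject to these bounds, and so small that the $z_i$ are distinct and $\varepsilon_n\le r_{n+1}/r_1$. By (5.4), Lemma 5.3 applies. Let $E$ be $\mathbb R\times Y$ with the resulting norm. The $Y$-components of $J(1,\xi_n)$ and $J(1,\eta_n)$ are then $p_n$ and $q_n$.

Put $x=(1,0)$ and $f(\tau,u)=\psi(u)$, where
$$\psi(u)=\max\Bigl\{0,\ \frac{8-(d_1\,|\,u)}{r_1},\ \sup_n\frac{\varepsilon_n}{r_{n+1}}(d_{n+1}\,|\,q_n-u)\Bigr\}.$$
This function is nonnegative, convex and Lipschitz. By (5.6), $\psi(p_1)=5/r_1$, and this value is attained by the second entry. Also $\psi(q_n)=0$, and this value is attained by the $n$th term of the supremum. Hence $\min f=0$, and
$$-d_1\in r_1\partial\psi(p_1),\qquad-\varepsilon_nd_{n+1}\in r_{n+1}\partial\psi(q_n).$$
For $A=\partial f$, these inclusions say that
$$P_{r_1}x=(1,\xi_1),\qquad P_{r_{n+1}}(1,\xi_n)=(1,\eta_n).$$

We finally show that $x_{n+1}=(1,\xi_n)$ for all $n$. Since $W_1=E$, we have $x_2=y_1=(1,\xi_1)$. If $x_{n+1}=(1,\xi_n)$, then
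$$JH_{n+1}=\{(\tau,u):(d_{n+1}\,|\,u-q_n)\ge0\},\qquad JW_{n+1}=\{(\tau,u):(\xi_n\,|\,u-p_n)\ge0\}.$$
By (5.5) and (5.6), $J(1,\xi_{n+1})$ lies on the boundary of both half-spaces. Moreover,
$$x-(1,\xi_{n+1})=-\frac1{n+1}\,(0,\ d_{n+1}+n\xi_n).$$
So condition (b) of Lemma 2.1 holds, and $x_{n+2}=(1,\xi_{n+1})$.

By (5.4), $\{x_n\}$ has no strongly convergent subsequence. Furthermore, $f(Jx_{n+1})=\psi(p_n)\ge2/r_1$ for all $n$. □

## 6. Application to convex minimization

Let $f:E^*\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Its subdifferential $\partial f\subset E^*\times E$ is maximal monotone [20], and the zeros of $\partial f$ are the minimizers of $f$. The derivative of $V(z,\cdot)$ at $u$ is $J^{-1}u-z$. Hence, as in [16], $JP_rz$ is the unique minimizer of $f+r^{-1}V(z,\cdot)$. Theorem 4.1 now yields the following extension of [16, Corollary 5.1].

**Corollary 6.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space with the Kadec–Klee property, and let $x\in E$. Assume that the norm is uniformly Gâteaux differentiable or that $x=0$. Let $f$ be as above, and let $\{r_n\}\subset(0,\infty)$ satisfy $\limsup_nr_n>0$. Define $\{x_n\}$ by (1.2) with*
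$$y_n=J^{-1}\Bigl(\operatorname*{argmin}_{u\in E^*}\Bigl\{f(u)+\frac1{r_n}V(x_n,u)\Bigr\}\Bigr).$$
*If $f$ attains its minimum, then $\{x_n\}$ converges strongly to $R_{J^{-1}(\operatorname{argmin}f)}\,x$. Otherwise $\|x_n\|\to\infty$.*

By Theorem 5.4, the corollary becomes false if the assumption "the norm is uniformly Gâteaux differentiable or $x=0$" is deleted.

## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 15–50.

[2] K. Aoyama and F. Kohsaka, *Existence of fixed points of firmly nonexpansive-like mappings in Banach spaces*, Fixed Point Theory Appl. **2010**, Article ID 512751.

[3] H. H. Bauschke and P. L. Combettes, *Construction of best Bregman approximations in reflexive Banach spaces*, Proc. Amer. Math. Soc. **131** (2003), 3757–3766.

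[4] H. Brézis, M. G. Crandall and A. Pazy, *Perturbations of nonlinear maximal monotone sets in Banach space*, Comm. Pure Appl. Math. **23** (1970), 123–144.

[5] R. E. Bruck, *On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space*, J. Math. Anal. Appl. **61** (1977), 159–164.

[6] P. L. Combettes and Q. V. Nguyen, *Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn–Tucker set*, J. Convex Anal. **23** (2016), 481–510.

[7] H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math. **15** (1964), 445–447.

[8] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[9] R. Gárciga Otero and B. F. Svaiter, *A strongly convergent hybrid proximal method in Banach spaces*, J. Math. Anal. Appl. **289** (2004), 700–711.

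[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[11] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[12] T. Ibaraki and W. Takahashi, *A new projection and convergence theorems for the projections in Banach spaces*, J. Approx. Theory **149** (2007), 1–14.

[13] S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.

[14] Y. Kimura and W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl. **357** (2009), 356–363.

[15] K. C. Kiwiel, *An aggregate subgradient method for nonsmooth convex minimization*, Math. Program. **27** (1983), 320–341.

[16] F. Kohsaka and W. Takahashi, *Generalized nonexpansive retractions and a proximal-type algorithm in Banach spaces*, J. Nonlinear Convex Anal. **8** (2007), 197–209.

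[17] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle **4** (1970), 154–158.

[18] S. Ohsawa and W. Takahashi, *Strong convergence theorems for resolvents of maximal monotone operators in Banach spaces*, Arch. Math. **81** (2003), 439–445.

[19] S. Reich and S. Sabach, *A strong convergence theorem for a proximal-type algorithm in reflexive Banach spaces*, J. Nonlinear Convex Anal. **10** (2009), 471–485.

[20] R. T. Rockafellar, *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math. **33** (1970), 209–216.

[21] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[22] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[23] M. V. Solodov and B. F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program. **87** (2000), 189–202.

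[24] W. Takahashi, *Nonlinear Functional Analysis*, Yokohama Publishers, Yokohama, 2000.
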